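# Two Synthetic Data Sets Are Better Than One: Minimax Rates for Differentially Private M-Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

A curator releases $\alpha$-differentially private synthetic data without knowing which model will be fitted. An analyst computes an ordinary M-estimator on each released data set and combines the results by a rule that does not depend on the model. We find the minimax rate of this scheme for $n$ records in $[0,1]^d$, where $d\ge3$, $\alpha\le1$ and $n\alpha$ is large. The losses are convex, with a Lipschitz gradient, a $\gamma$-Hölder Hessian ($0\le\gamma\le1$) and a nondegenerate population Hessian. With one synthetic data set the rate is $(n\alpha)^{-1/d}$. With any fixed number $k\ge2$ of data sets, each with at most $N\ge n$ records, it is
$$n^{-1/2}+(n\alpha)^{-(1+\gamma)/d}+(n\alpha\sqrt N)^{-1/d}.$$
For $\gamma>0$, this rate is attained by fitting the model to one unweighted file and to a marked half of it, and then extrapolating. Averaging the fits cannot improve on $(n\alpha)^{-1/d}$, however many data sets are released.

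## 1 Introduction

Lei [1] showed that one private histogram supports M-estimation for models that the curator has never seen. For a fixed privacy level and a loss with Lipschitz gradient, [1, Theorem 3] gives a local minimizer with error
$$O_P\Big(n^{-1/2}\vee(\sqrt{\log n}/n)^{2/(d+2)}\Big).\tag{1}$$
The noisy counts can be negative. The release is therefore not a data set, and a convex loss can give a nonconvex objective. We ask how far (1) can be improved, and whether this can be done with actual synthetic records and unmodified fitting software.

The answer depends on whether one or two data sets are released. The table gives our minimax rates for fixed $\alpha$, $d\ge3$, and the convex losses of Section 2 with Lipschitz Hessian.

| Release and analysis | Minimax rate |
|---|---|
| One data set, with no limit on its size | $n^{-1/d}$ |
| Any number of data sets, fits averaged | $n^{-1/d}$ |
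| Two data sets of at most $n$ records | $n^{-3/(2d)}$ |
| Two data sets of at most $n^2$ records | $n^{-1/2}\vee n^{-2/d}$ |
| Any model-independent release, any analysis | $n^{-1/2}\vee n^{-2/d}$ |

Thus one data set is polynomially worse than (1). Two sufficiently large ones are polynomially better, and they are $\sqrt n$-consistent in dimensions three and four. The gain requires some regularity of the Hessian. If the Hessian is only bounded, polynomially many data sets are necessary even to match (1).

### 1.1 Related work

Perturbed histograms were analyzed statistically in [2]. Private synthetic data can attain Wasserstein error $(n\alpha)^{-1/d}$, and this order is optimal [3, 4]. This gives the upper bound for one data set. Faster rates are known for smoother classes of queries [5, 6]. The lower bounds in these papers concern the largest error over a class of queries. They do not determine the error for one model chosen independently of the release, which is the criterion in [1] and here.

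The closest lower bound of the latter kind is that of Abowd et al. [7]. They show that nonnegativity forces a trade-off between the errors of disjoint counts and the error of their sum. Multi-purpose releases under local privacy are studied in [8].

Several private synthetic data sets are usually combined by averaging, as in [9, 10]. Other work reduces the bias of synthetic data by importance weights [11] or by corrections aimed at a given estimand [12]. To our knowledge, neither the separation between one and two data sets nor the rate in Theorem 3 has appeared before.

Several of our ingredients are borrowed. Step 1 of the algorithm modifies the hierarchical mechanism of [4], with a stopping rule in the spirit of [13]. Keeping one point from each close pair is the halving device of discrepancy theory. Extrapolating between fits is familiar from the jackknife and SIMEX, and our analysis of it is a one-step estimator argument. Lemma 12 is a version of a lemma of Karwa and Vadhan [14].

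## 2 Preliminaries

The records $X_1,\dots,X_n$ are i.i.d. from $P$ on $[0,1]^d$, and $P_n$ is their empirical measure. Throughout, $d\ge3$ and $0<\alpha\le1$. We use the maximum norm on $[0,1]^d$, and $W_1$ is the corresponding Wasserstein distance. Parameters $\theta\in\mathbf R^p$ carry the Euclidean norm. We write $\mu f=\int f\,d\mu$.

### 2.1 Differential privacy

**Definition 1** ([15]). A release $Z$ is *$\alpha$-differentially private* if replacing one record changes the probability of any event $\{Z\in E\}$ by a factor of at most $e^\alpha$.

We use the Laplace mechanism, adaptive composition and closure under post-processing [15, 16].

### 2.2 M-estimators from synthetic data

Let $m(x,\theta)$ be continuous on $[0,1]^d\times\mathbf R^p$ and convex in $\theta$. Suppose that $M(\theta)=Pm(\cdot,\theta)$ has a minimizer $\theta^*$. Suppose also that $m(x,\cdot)$ is twice continuously differentiable on $\Theta_0=\{|\theta-\theta^*|\le1\}$, with gradient $g$ and Hessian $G$.

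Fix $C_0\ge3$ and $\gamma\in[0,1]$. The class $\mathcal C_\gamma$ consists of all such pairs $(P,m)$ that satisfy the following for all $x,x'$ and all $\theta,\theta'\in\Theta_0$.

- **(A1)** $|g(x,\theta)|\le C_0$.
- **(A2)** $|g(x,\theta)-g(x',\theta)|\le C_0|x-x'|$ and $\|G(x,\theta)\|\le C_0$.
- **(A3)** $M''(\theta)\succeq C_0^{-1}I$.
- **(A4)** If $\gamma>0$, then $\|G(x,\theta)-G(x',\theta')\|\le C_0(|x-x'|^\gamma+|\theta-\theta'|^\gamma)$.

Conditions (A1)–(A3) are uniform versions of those in [1]. Put $V=M''(\theta^*)$.

A *synthetic data set* $D$ is a finitely supported probability measure on $[0,1]^d$. Weights are allowed, although our algorithm does not use them. The *fit* $\theta(D)$ is a minimizer of $Dm(\cdot,\theta)$, chosen as a measurable function of $D$, and is arbitrary if there is no minimizer.

**Definition 2.** A *$(k,N)$-procedure* consists of an $\alpha$-differentially private release $Z$ and a measurable rule $\Phi$, neither depending on $(P,m)$. The release contains synthetic data sets $D_1,\dots,D_k$ with at most $N$ atoms each, and possibly other information. The estimator is
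$$\hat\theta=\Phi\big(Z,\theta(D_1),\dots,\theta(D_k)\big).$$
The minimax error $\mathcal R_\gamma(k,N)$ is the infimum of the $r$ for which some such procedure has $\Pr(|\hat\theta-\theta^*|>r)\le1/10$ on all of $\mathcal C_\gamma$.

Constants in $\lesssim$ and $\asymp$ depend only on $d,p,\gamma,C_0$, and in Theorem 3 also on $k$. The notation $Y=O_P(r)$ is uniform. It means that for each $\epsilon>0$ there are $C$ and $n_0$, depending only on $\epsilon,d,p,\gamma,C_0$, such that $\Pr(|Y|>Cr)\le\epsilon$ whenever $n\alpha\ge n_0$.

## 3 Main results

**Theorem 3.** *Fix $d\ge3$, $\gamma\in[0,1]$ and $k\ge2$. For $\alpha\le1$, $n\alpha$ sufficiently large and $N\ge n$,*
$$\mathcal R_\gamma(1,N)\asymp(n\alpha)^{-1/d},$$
$$\mathcal R_\gamma(k,N)\asymp n^{-1/2}+(n\alpha)^{-(1+\gamma)/d}+(n\alpha\sqrt N)^{-1/d}.$$

The three terms come from sampling, from the unknown curvature of the loss, and from the size of the release. All proofs are in the Appendix.

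### 3.1 The algorithm

The first data set consists of pairs of nearby points. The second keeps one point from each pair, by a coin flip whose bias depends on a noisy count. Both are only rough approximations of $P$, but their difference encodes the correction that the first one needs.

Let $n\alpha\ge2$, $N\ge n$ and $T=\lfloor N/2\rfloor$. Let $J$ be the largest integer with $K:=2^{Jd}\le n\alpha$. Choose an integer $L\ge0$ such that
$$B:=2^{Ld}\le\min(K,\sqrt N).$$
Let $\pi_0,\dots,\pi_L$ sum to one, with $\pi_\ell$ proportional to $2^{-5(L-\ell)/2}$. Then
$$\tfrac12\,2^{-5(L-\ell)/2}\le\pi_\ell\le2^{-5(L-\ell)/2}.$$
Set $\rho=\pi_0/K$ and $\beta_i=80\cdot2^{i/8}/K$.

A dyadic cube $A$ of level $j$ has side $s_A=2^{-j}$, center $c(A)$ and parent $A^-$. The root $[0,1]^d$ is its own parent. Boundaries are assigned so that the $2^d$ children of a cube partition it. All Laplace variables below are independent.

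**Step 1 (coarse cubes).** Give the root mass $R=1$ and proceed downward. Split a cube $A$ of level $j$ if $j<J$ and $R_A\ge(2^d+1)/K$. In that case set $r_A=\rho$, and choose the masses of its children $A'$ to minimize
$$\sum_{A'}|R_{A'}-P_n(A')-z_{A'}|\quad\text{subject to}\quad R_{A'}\ge1/K,\quad\sum_{A'}R_{A'}=R_A-\rho.$$
Here $z_{A'}$ is Laplace with scale $\beta_{J-j-1}$, and ties are broken by a fixed rule. The cubes reached are called *coarse*, and the unsplit ones are *leaves*.

**Step 2 (fine cubes).** For each leaf $S$ and $0\le\ell\le L$, give every subcube $A$ that lies $\ell$ levels below $S$ the weight $r_A=\pi_\ell2^{-\ell d}R_S$. The subcubes with $\ell\ge1$ are called *fine*.

The weights $r_A$ form a probability distribution on the coarse and fine cubes. For coarse $A$ we have $R_A=\sum_{A'\subseteq A}r_{A'}$, and for fine $A$ we define $R_A$ by this formula. Put $b_A=\beta_{J-j}$ for a coarse cube of level $j$, and $b_A=\beta_{L-\ell}$ for a fine cube of depth $\ell$ below its leaf.

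**Step 3 (pairs).** Draw $A_1,\dots,A_T$ independently from $(r_A)$. Let $D_0$ be the empirical measure of the $2T$ points $c(A_t)$ and $c(A_t^-)$, $t\le T$.

**Step 4 (marked half).** Let $z'_A$ be Laplace with scale $b_A$, and let $\operatorname{clip}_B$ denote projection onto $[-B,B]$. Put
$$w_A=\operatorname{clip}_B\!\Big(\frac{P_n(A)-R_A+z'_A}{r_A}\Big).$$
Independently for each $t$, mark $c(A_t)$ with probability $(B+1+w_{A_t})/(2B+1)$, and otherwise mark $c(A_t^-)$. Let $D_1$ be the empirical measure of the $T$ marked points.

The curator releases $D_0$ and $D_1$. The analyst reports
$$\hat\theta=\theta(D_0)+(2B+1)\{\theta(D_1)-\theta(D_0)\}.\tag{2}$$

**Theorem 4.** *The release is $\alpha$-differentially private. On $\mathcal C_\gamma$ we have $|\theta(D_0)-\theta^*|=O_P((n\alpha)^{-1/d})$. If $\gamma>0$, then also*
$$\hat\theta-\theta^*=-V^{-1}P_ng(\cdot,\theta^*)+O_P\Big((n\alpha)^{-(1+\gamma)/d}+(n\alpha B)^{-1/d}\Big).$$

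The leading term is that of the non-private M-estimator, which gives the following consequence.

**Corollary 5.** *Let $d=3$, $\gamma>1/2$ and $N/n\to\infty$. Fix $\alpha$ and $(P,m)\in\mathcal C_\gamma$, and take $L$ as large as allowed. Then $\sqrt n(\hat\theta-\theta^*)$ converges in law to the centered normal distribution with covariance $V^{-1}\operatorname{Cov}(g(X,\theta^*))V^{-1}$.*

### 3.2 Lower bounds

**Theorem 6.** *Let $n\alpha\ge1$. There is $c>0$, depending only on $d$, such that every estimator described below has $\Pr(|\hat\theta-\theta^*|\ge cr)\ge1/8$ for some $(P,m)\in\mathcal C_\gamma$.*

*(a) Any $(1,N)$-procedure, with $r=(n\alpha)^{-1/d}$.*

*(b) Any $(k,N)$-procedure, with $r=(kn\alpha)^{-(1+\gamma)/d}$.*

*(c) Any $(k,N)$-procedure of the form $\hat\theta=\sum_j\lambda_j(Z)\theta(D_j)$, where $\sum_j|\lambda_j|\le\Lambda$ and $\Lambda\ge1$, with $r=(\Lambda n\alpha)^{-1/d}$.*

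*(d) Any estimator that uses a model-independent $\alpha$-differentially private release and inspects the function $m(x,\cdot)$ at no more than $Q\ge1$ adaptively chosen points $x$, with $r=(n\alpha\min\{\sqrt Q,n\alpha\})^{-1/d}$. This includes $Q=\infty$, meaning full knowledge of $m$.*

*In every case $P$ has a density. In (a), (c) and (d) the loss is quadratic in $\theta$.*

Averaging is the case $\Lambda=1$ of (c). That part also shows that a linear rule needs coefficients of total size at least of order $B$ to reach error $(n\alpha B)^{-1/d}$. For $\gamma=0$ and fixed $\alpha$, part (b) shows that matching (1) takes at least $n^{(d-2)/(d+2)-o(1)}$ data sets.

## 4 Further discussion

The release can be published as a single file with the marked rows first. An analyst who ignores the order still has synthetic data of optimal Wasserstein accuracy, by Lemma 10(i). An analyst who uses the order gets the faster rate from one extra fit. The two fits must be computed accurately, because (2) multiplies numerical error by a factor of order $B$.

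The guarantees hold for each loss chosen independently of the release, not for all losses simultaneously. The lower bounds are minimax statements under pure differential privacy. We have not treated $d\le2$ or gradients with more smoothness in $x$, and we do not know the sharp rate when $k$ grows with $n$.

## 5 Appendix

### 5.1 Proof of Theorem 4

The proof rests on four lemmas and one published bound, which is stated at the end of this subsection. Write
$$H=2^{-J}\asymp(n\alpha)^{-1/d},\qquad h=2^{-L}H\asymp(n\alpha B)^{-1/d}.$$
Put $\theta_i=\theta(D_i)$, and define the signed measure
$$\nu=D_0+(2B+1)(D_1-D_0).$$

The first lemma identifies (2) as a Newton step for $\nu$. Its constants do not depend on $B$.

**Lemma 7.** *Let $\omega=\max_iW_1(D_i,P)$ be smaller than a suitable constant. Then $|\theta_i-\theta^*|\le C_0^2\omega$ for $i=0,1$. If $\gamma>0$, then*
$$\hat\theta=\theta_0-\bar G^{-1}\nu g(\cdot,\theta_0)$$
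*for a matrix $\bar G$ with $\|\bar G^{-1}-V^{-1}\|\lesssim\omega^\gamma$.*

*Proof.* If $t=|\theta-\theta^*|\in(C_0^2\omega,1]$, then (A2) and (A3) give
$$\langle D_ig(\cdot,\theta),\theta-\theta^*\rangle\ge t^2/C_0-C_0\omega t>0.$$
By convexity, $D_im$ is strictly increasing along every ray from $\theta^*$ beyond radius $C_0^2\omega$. Its minimum is therefore attained, and only within that radius. In particular $D_ig(\cdot,\theta_i)=0$.

Let $\bar G=\int_0^1D_1G(\cdot,\theta_0+t(\theta_1-\theta_0))\,dt$. Condition (A4) and Jensen's inequality give $\|\bar G-V\|\lesssim\omega^\gamma$. For small $\omega$, (A3) gives the same bound for the inverses. Finally,
$$\nu g(\cdot,\theta_0)=(2B+1)D_1g(\cdot,\theta_0)=-(2B+1)\bar G(\theta_1-\theta_0).\qquad\square$$

In the next three lemmas the data are fixed, and expectations are over the algorithm. Put $a_A=P_n(A)-R_A$. Sums over $A$ run over all coarse and fine cubes, and sums over $S$ run over leaves. Let $\mathcal T_j$ be the set of coarse cubes of level $j$.

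Every leaf has $R_S\ge1/K$. For each depth $\ell$,
$$\sum_{A\text{ of depth }\ell\text{ in }S}|a_A|\le P_n(S)+R_S\le\Gamma_S:=2R_S+|a_S|.\tag{3}$$

The second lemma collects the properties of the tree.

**Lemma 8.** *For every outcome of Step 1,*
$$\sum_SR_Ss_S^t\lesssim H^t\quad(0<t\le2),\qquad\sum_Ar_As_A^2\lesssim h^2,\qquad\sum_Ab_A^2s_A^2\lesssim h^2.\tag{4}$$
*Moreover,*
$$E\sum_{A\in\mathcal T_j}a_A^4\lesssim2^{jd}\beta_{J-j}^4,\tag{5}$$
*and for $0<t\le1$, with constants also depending on $t$,*
$$E\sum_S\Gamma_Ss_S^t\lesssim H^t,\qquad E\sum_A|a_A|s_A^t\lesssim H^t.\tag{6}$$

*Proof.* Leaves of level $J$ contribute at most $H^t$ to the first sum in (4). The other leaves have $R_S<(2^d+1)/K$, so they contribute $\lesssim K^{-1}\sum_{j<J}2^{j(d-t)}\lesssim H^t$.

In the second sum, the split cubes contribute at most $\rho\sum_{j<J}2^{j(d-2)}\lesssim\pi_0H^2\le h^2$. The remaining cubes contribute
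$$\sum_SR_Ss_S^2\sum_\ell\pi_\ell4^{-\ell}\lesssim H^24^{-L}=h^2.$$

In the third sum, the coarse cubes contribute
$$\lesssim K^{-2}\sum_{j\le J}2^{j(d-2)}2^{(J-j)/4}\lesssim H^2/K\le h^2.$$
Since $\sum_Ss_S^2\le K\sum_SR_Ss_S^2\lesssim KH^2$, the fine cubes contribute
$$\lesssim K^{-2}\sum_Ss_S^2\sum_{\ell\le L}2^{\ell(d-2)}2^{(L-\ell)/4}\lesssim(B/K)h^2\le h^2.$$

For (5), let $A\in\mathcal T_{j-1}$ be split. The vector with entries
$$\frac1K+\Big(R_A-\rho-\frac{2^d}K\Big)\frac{P_n(A')}{P_n(A)}$$
is feasible in Step 1, where the ratio is read as $2^{-d}$ if $P_n(A)=0$. Its $\ell_1$ distance from $(P_n(A'))_{A'}$ is at most $|a_A|+(2^{d+1}+1)/K$. Comparing it with the minimizer gives
$$\sum_{A'}|a_{A'}|\le|a_A|+\zeta_A,\qquad\zeta_A:=\frac{2^{d+1}+1}K+2\sum_{A'}|z_{A'}|.$$

Let $e_j$ be the fourth root of the left side of (5), so that $e_0=0$. Regard the variables $z$ as drawn in advance for all dyadic cubes of levels $1,\dots,J$. The inequality $\|\cdot\|_4\le\|\cdot\|_1$ and Minkowski's inequality give
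$$e_j\le e_{j-1}+\Big(E\sum_{A\text{ dyadic of level }j-1}\zeta_A^4\Big)^{1/4}\le e_{j-1}+C2^{jd/4}\beta_{J-j}.$$
The increments grow geometrically, with ratio $2^{d/4-1/8}$. This proves (5).

Hölder's inequality now gives $E\sum_{\mathcal T_j}|a_A|\lesssim2^{jd}\beta_{J-j}$. Hence
$$E\sum_{A\text{ coarse}}|a_A|s_A^t\lesssim\sum_{j\le J}2^{j(d-t)}\beta_{J-j}\lesssim H^t.$$
Together with (4), this proves the first part of (6). By (3), the fine cubes contribute at most $\sum_S\Gamma_Ss_S^t\sum_{\ell\ge1}2^{-\ell t}$ to the second part, which therefore also holds. $\square$

The third lemma shows that clipping introduces little bias. Let $\bar w_A$ be the mean of $w_A$ over $z'_A$.

**Lemma 9.** *We have $r_A|\bar w_A|\le|a_A|$ and $E\sum_As_A|r_A\bar w_A-a_A|\lesssim h$.*

*Proof.* Let $z$ be Laplace with scale $b$, and put $F(a)=E\operatorname{clip}_\tau(a+z)$. Then $F(0)=0$ and $F'(a)=\Pr(|a+z|<\tau)$. So $|F(a)|\le|a|$, and by Markov's inequality
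$$|F(a)-a|\le|a|\Pr(|a|+|z|\ge\tau)\lesssim|a|(|a|+b)^3/\tau^3.\tag{7}$$
With $\tau=Br_A$ and $b=b_A$ we have $r_A\bar w_A=F(a_A)$, which gives the first claim.

By (5),
$$K^3E\sum_{A\text{ coarse}}s_A(|a_A|+b_A)^4\lesssim K^{-1}\sum_{j\le J}2^{j(d-1)}2^{(J-j)/2}\lesssim H.\tag{8}$$
A coarse cube has $r_A\ge\rho$, so $\tau\ge2^{L/2}/(2K)$. By (7) and (8), the coarse cubes contribute $\lesssim2^{-3L/2}H\le h$.

Now take a fine cube of depth $L-i$ in $S$. Here
$$s_A=2^{i-L}s_S,\qquad\tau\ge2^{i/2}R_S/2,\qquad|a_A|+b_A\lesssim2^{i/8}\Gamma_S.$$
By (3) and (7), all cubes of this depth in $S$ together contribute
$$\lesssim2^{i-L}s_S\,2^{-9i/8}\,\Gamma_S^4/R_S^3\lesssim2^{-L}2^{-i/8}s_S(R_S+K^3a_S^4).$$
Sum over $i$ and $S$ and take expectations. By (4) and (8), the total is $\lesssim2^{-L}H=h$. $\square$

The fourth lemma compares $\nu$ with $P_n$. Let $\Delta_A=\delta_{c(A)}-\delta_{c(A^-)}$ and $U=T^{-1}\sum_t\delta_{c(A_t)}$. Directly from the definitions,
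$$\nu=U+T^{-1}\sum_t\psi_t\Delta_{A_t},$$
where $\psi_t=B$ if $c(A_t)$ is marked and $\psi_t=-(B+1)$ otherwise. The marking probability makes the conditional mean of $\psi_t$ equal to $w_{A_t}$.

Let $\mathcal F$ be the $\sigma$-field generated by the data and Steps 1–3, and put
$$\bar\nu=E[\nu\mid\mathcal F]=U+T^{-1}\sum_t\bar w_{A_t}\Delta_{A_t}.$$
For a signed measure $\mu$ of total mass zero, let $\|\mu\|_\gamma$ be the supremum of $|\mu f|$ over all $f$ with $|f(x)-f(x')|\le|x-x'|^\gamma$. For probability measures, Jensen's inequality gives $\|\mu-\mu'\|_\gamma\le W_1(\mu,\mu')^\gamma$.

**Lemma 10.**

*(i) $EW_1(D_i,P_n)\lesssim H$ for $i=0,1$.*

*(ii) $E\|\bar\nu-P_n\|_\gamma\lesssim H^\gamma$ if $\gamma>0$.*

*(iii) $E|(\bar\nu-P_n)f|\lesssim h$ for each fixed 1-Lipschitz $f$.*

*(iv) $E|(\nu-\bar\nu)f|^2\lesssim h^2$ for each $\mathcal F$-measurable 1-Lipschitz $f$.*

*Proof.* Let $\mu=\sum_Ar_A\delta_{c(A)}$. Let $P_n'$ be obtained from $P_n$ by moving each record to the center of its cube of depth $L$ below a leaf. By (3) and (6),
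$$EW_1(P_n',P_n)\le2^{-L}E\sum_SP_n(S)s_S\lesssim h.\tag{9}$$
Each $\delta_{c(A)}$ equals the point mass at the center of the root plus $\sum_{A'\supseteq A}\Delta_{A'}$. Therefore
$$P_n'-\mu=\sum_Aa_A\Delta_A.\tag{10}$$

(i) Given the tree, $U$ is the empirical measure of $T\gtrsim n$ draws from $\mu$. Lemma 11, (6), (9) and (10) give $EW_1(U,P_n)\lesssim H$. Also $W_1(D_i,U)\le T^{-1}\sum_ts_{A_t}$, whose mean is $\lesssim h$ by (4).

(ii) We have $E\|U-P_n\|_\gamma\lesssim H^\gamma$ by the proof of (i). Lemma 9 and (6) give
$$E\|\bar\nu-U\|_\gamma\le E\sum_Ar_A|\bar w_A|s_A^\gamma\lesssim H^\gamma.$$

(iii) Given the tree, $\bar\nu f$ is an average of $T$ i.i.d. terms with mean $\mu f+\sum_Ar_A\bar w_A\Delta_Af$. By (9), (10) and Lemma 9, the expected distance of this mean from $P_nf$ is $\lesssim h$. The conditional variance is at most
$$\frac2T\Big(1+B^2\sum_Ar_As_A^2\Big)\lesssim h^2.$$
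Here we used (4), $B^2\le N\lesssim T$, and $h=(KB)^{-1/d}\ge N^{-3/(2d)}\ge N^{-1/2}$.

(iv) Let $T_A=\#\{t:A_t=A\}$. Then
$$(\nu-\bar\nu)f=\frac1T\sum_t(\psi_t-w_{A_t})\Delta_{A_t}f+\sum_A\frac{T_A}T(w_A-\bar w_A)\Delta_Af.$$
Given $\mathcal F$ and $z'$, the first sum has independent centered terms, with $\operatorname{Var}\psi_t\lesssim B^2$. Given $\mathcal F$, the second sum has independent centered terms, with $\operatorname{Var}w_A\le\min(B^2,2b_A^2/r_A^2)$. Given the tree, $E(T_A/T)^2\le r_A^2+r_A/T$. Since $|\Delta_Af|\le s_A$, it follows from (4) that
$$E|(\nu-\bar\nu)f|^2\lesssim E\Big[\frac{B^2}T\sum_Ar_As_A^2+\sum_Ab_A^2s_A^2\Big]\lesssim h^2.\qquad\square$$

*Proof of Theorem 4.* We first check privacy. Note that $\sum_{i\ge0}\beta_i^{-1}\le13K/80$. Replacing one record changes the cell frequencies of a partition by at most $2/n$ in $\ell_1$. Step 1 post-processes one Laplace histogram per level, so its privacy cost is at most $(2/n)(13K/80)<\alpha/3$.

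Given the tree, a record lies in at most one coarse cube of each level and one fine cube of each depth. The noisy frequencies in Step 4 therefore cost less than $2\alpha/3$. Everything else is post-processing.

We turn to accuracy. Lemmas 10(i) and 11 give $\omega=O_P(H)$. By Lemma 7, $|\theta_0-\theta^*|=O_P(H)$.

Now let $\gamma>0$, and write $g_*=g(\cdot,\theta^*)$ and $g_0=g(\cdot,\theta_0)$. On the event $\theta_0\notin\Theta_0$, whose probability tends to zero, set $g_0=g_*$ instead. Since $Pg_*=0$,
$$\nu g_0=Pg_0+P_ng_*+(\bar\nu-P_n)g_*+(\bar\nu-P)(g_0-g_*)+(\nu-\bar\nu)g_0.$$
We bound the five terms in turn.

1. By (A4), $Pg_0=V(\theta_0-\theta^*)+O_P(H^{1+\gamma})$.
2. By (A1), $P_ng_*=O_P(n^{-1/2})$.
3. The third term is $O_P(h)$, by Lemma 10(iii) applied to each coordinate.
4. By (A4), $g_0-g_*$ is $\gamma$-Hölder in $x$ with constant $C_0|\theta_0-\theta^*|$. Lemmas 10(ii) and 11 make the fourth term $O_P(H^{1+\gamma})$.
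5. The fit $\theta_0$ depends only on $D_0$, so $g_0$ is $\mathcal F$-measurable. Lemma 10(iv) makes the last term $O_P(h)$.

Thus
$$\nu g_0=V(\theta_0-\theta^*)+P_ng_*+O_P(H^{1+\gamma}+h),$$
and in particular $\nu g_0=O_P(H)$. Replacing $\bar G^{-1}$ by $V^{-1}$ in Lemma 7 therefore costs $O_P(H^{1+\gamma})$. The terms $\theta_0-\theta^*$ cancel, which gives the stated expansion. $\square$

In Corollary 5 we have $B/\sqrt n\to\infty$ and $(1+\gamma)/3>1/2$. The remainder in Theorem 4 is then $o_P(n^{-1/2})$, and the central limit theorem proves the corollary.

The published bound used above is the following case of [17, Theorem 1].

**Lemma 11** ([17]). *Let $d\ge3$, and let $\mu_T$ be the empirical measure of $T$ independent draws from a probability measure $\mu$ on $[0,1]^d$. Then $EW_1(\mu_T,\mu)\le C_dT^{-1/d}$.*

### 5.2 Proof of Theorem 6

All four parts use one family of distributions, whose support a private release cannot locate. The following lemma provides the indistinguishability.

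**Lemma 12** (cf. [14]). *Let $Z$ be $\alpha$-differentially private, and let $P$ and $P'$ have total variation distance $\tau$. Then $\Pr_{P'}(Z\in E)\le e^{2n\alpha\tau}\Pr_P(Z\in E)$ for every $E$.*

*Proof.* Let $F(t)$ be the probability of $\{Z\in E\}$ under i.i.d. sampling from $(1-t)P+tP'$. Let $F_i(x)$ be the same probability with record $i$ fixed at $x$. By privacy,
$$\sup F_i-\inf F_i\le(e^\alpha-1)\inf F_i\le2\alpha F(t).$$
Hence $F'(t)=\sum_i(P'-P)F_i\le2n\alpha\tau F(t)$, and Grönwall's inequality finishes the proof. $\square$

It suffices to treat $p=1$, since we can add $\frac12\sum_{i\ge2}\theta_i^2$ to the loss. Any randomness used by the analyst may be included in $Z$. In each part we draw $(P,m)$ at random and bound the average probability of error, which gives the bound for some fixed pair.

**The hard family.** Given integers $a\ge1$ and $q\ge2$, take the grid of side $s=1/\lceil(aq)^{1/d}\rceil$. Choose distinct cells $C_{ij}$, $i\le a$, $j\le q$. Put $\eta=s/4$, so that
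$$(aq)^{-1/d}/8\le\eta\le1/4.$$
Let $\phi_{ij}(x)=\min\{\eta,\operatorname{dist}(x,\mathbf R^d\setminus C_{ij})\}$. For $\xi\in\{1,\dots,q\}^a$, put $f_\xi=\sum_i\phi_{i\xi_i}$. Let $P_\xi$ be uniform on the union of the cubes of side $s/2$ concentric with the cells $C_{i\xi_i}$.

Then $f_\xi$ is 1-Lipschitz, $0\le f_\xi\le\eta$, and $P_\xi f_\xi=\eta$. The quadratic losses below therefore satisfy (A1)–(A4).

Draw $\xi$ uniformly and sample the data from $P_\xi$. Changing one coordinate of $\xi$ moves $P_\xi$ by $1/a$ in total variation. Lemma 12 and Bayes' formula give, almost surely and for all $i,j,j'$,
$$\Pr(\xi_i=j\mid Z,\xi_{-i})\le e^\kappa\Pr(\xi_i=j'\mid Z,\xi_{-i}),\qquad\kappa=2n\alpha/a.\tag{11}$$

For (a)–(c) take $a=\lceil2n\alpha\rceil$, so that $\Pr(\xi_i=j\mid Z)\le e/q$. Let $\mu$ be a nonnegative measure determined by $Z$, with mass at most $\Lambda$. Since $\sum_{ij}\phi_{ij}\le\eta$, we have $E\mu f_\xi\le e\Lambda\eta/q$. With $q=\lceil12\Lambda\rceil$, Markov's inequality gives
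$$\Pr(\mu f_\xi\le\eta/2)\ge1/2,\qquad\text{where }\eta\asymp(\Lambda n\alpha)^{-1/d}.\tag{12}$$

**Part (a).** Apply (12) with $\mu=D_1$ and $\Lambda=1$. Draw independently a uniform $u\in[0,1]$ and a uniform sign $\sigma$, and let
$$m(x,\theta)=\tfrac12\big(\theta-u-\sigma f_\xi(x)\big)^2.$$
Put $t=D_1f_\xi$. The fit is $Y=u+\sigma t$, and $\theta^*=Y+\sigma(\eta-t)$.

Condition on a value of $(Z,\xi)$ with $t\le\eta/2$. If $|\hat\theta-\theta^*|<\eta/2$, then the sign of $\hat\theta-Y$ equals $\sigma$. But the laws of $Y$ under the two signs are within $2t\le1/4$ in total variation. Every test of $\sigma$ therefore errs with probability at least $3/8$. Hence $\Pr(|\hat\theta-\theta^*|\ge\eta/2)\ge3/16$.

**Part (b).** Apply (12) with $\mu=\sum_jD_j$ and $\Lambda=k$. Define $\chi$ by $\chi(0)=0$ and
$$\chi'(\theta)=\eta^\gamma\min\{1,(\theta/\eta-1/2)_+\}.$$
For an independent uniform $\sigma\in\{0,1\}$, let
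$$m(x,\theta)=\tfrac12\theta^2-\theta f_\xi(x)+\sigma\int_0^\theta\chi.$$
The Hessian $1+\sigma\chi'$ is continuous and lies in $[1,2]$. Also $|g|\le3$ on $\Theta_0$, and
$$|\chi'(\theta)-\chi'(\theta')|\le\eta^\gamma\min\{1,|\theta-\theta'|/\eta\}\le|\theta-\theta'|^\gamma.$$
So $(P_\xi,m)\in\mathcal C_\gamma$.

The fit on $D_j$ solves $\theta+\sigma\chi(\theta)=D_jf_\xi$. Since $\chi$ vanishes on $(-\infty,\eta/2]$, on the event in (12) every fit equals $D_jf_\xi$ for both values of $\sigma$. On that event $\hat\theta$ does not depend on $\sigma$.

The target solves $\theta+\sigma\chi(\theta)=\eta$. We have $\chi(\eta)=\eta^{1+\gamma}/8$, and the left side has slope at most 2. The two targets thus differ by at least $\eta^{1+\gamma}/16$. Hence $\Pr(|\hat\theta-\theta^*|\ge\eta^{1+\gamma}/32)\ge1/4$.

**Part (c).** Take $m=\frac12(\theta-f_\xi(x))^2$ and $\mu=\sum_j|\lambda_j|D_j$. Then $\theta^*=\eta$ and $|\hat\theta|\le\mu f_\xi$. The claim follows from (12).

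**Part (d).** Take $q=2$ and $a=\lceil4n\alpha\min\{\sqrt Q,n\alpha\}\rceil$. Let $\xi^0=\xi$, and let $\xi^1$ be $\xi$ with every coordinate switched. For an independent uniform $\sigma\in\{0,1\}$, let
$$m(x,\theta)=\tfrac12\big(\theta-f_{\xi^\sigma}(x)\big)^2.$$
Then $\theta^*=(1-\sigma)\eta$.

For each $x$, the function $m(x,\cdot)$ depends on at most one coordinate of $\xi^\sigma$. We reveal that coordinate at each inspection, so the analyst sees $Z$ and at most $\min(Q,a)$ distinct coordinates.

The law of $Z$ does not depend on $\sigma$. Given $Z$ and the earlier answers, (11) shows that each new coordinate has log-odds in $[-\kappa,\kappa]$ under either value of $\sigma$. The Bernoulli log-partition function has second derivative at most $1/4$. Two such laws therefore have Kullback–Leibler divergence at most $(2\kappa)^2/8$.

By the chain rule, the divergence between the two laws of the analyst's observations is at most
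$$2\min(Q,a)(n\alpha)^2/a^2\le1/2.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Hence $\Pr(|\hat\theta-\theta^*|\ge\eta/2)\ge1/4$, with $\eta\asymp a^{-1/d}$. $\square$

### 5.3 Proof of Theorem 3

For the upper bounds, take $L$ as large as allowed, so that $B\asymp\min(n\alpha,\sqrt N)$. Then
$$(n\alpha B)^{-1/d}\lesssim(n\alpha)^{-(1+\gamma)/d}+(n\alpha\sqrt N)^{-1/d}.$$
Apply Theorem 4. Use $\theta(D_0)$ if only one data set is allowed or if $\gamma=0$, and use (2) otherwise.

The lower bound for one data set is Theorem 6(a). For $k\ge2$, the second term follows from Theorem 6(b). The third follows from Theorem 6(d) with $Q=kN$, because the fits for the quadratic losses used there are determined by $m(x,\cdot)$ at the released atoms.

For the term $n^{-1/2}$, take $m=\frac12(\theta-x_1)^2$ and the two densities $1\pm n^{-1/2}(x_1-\frac12)$. Their targets differ by $1/(6\sqrt n)$. The divergence between the two sample laws is at most $n$ times the $\chi^2$ divergence between the densities, and hence at most $2/3$. By Pinsker's inequality, under one of the two densities any estimator errs by at least $1/(12\sqrt n)$ with probability greater than $1/5$. $\square$
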